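# Simultaneous Tropical Polynomial Division: An Algorithm in Two Variables and Undecidability in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a tropical polynomial $d$ has a multiple below a tropical polynomial $p$, then it has a largest one, which tropical division computes. This paper studies the same problem with two divisors. In two variables, the largest common multiple below $p$ exists whenever there is any, and we compute it in polynomial time. In three variables it need not exist. Moreover, for a fixed pair of divisors, no algorithm can decide whether some common multiple below a given $p$ is nonnegative at the origin. Geometrically, there are two polytopes $A,B\subset\mathbb R^4$ for which it is undecidable whether a given polytope contains a polytope having both $A$ and $B$ as Minkowski summands. In $\mathbb R^3$ this question is solvable in polynomial time. We also derive an undecidability result for representations of a fixed ReLU network.

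## I. Introduction

Tropical polynomials are the convex piecewise linear functions, and ReLU networks compute their differences [1]. Tropical division was proposed in [2] as a way to simplify such networks, and exact divisibility was studied in [3]. Kordonis and Maragos [4] developed the theory for real coefficients. They proved that the multiples of $d$ below $p$, if there are any, include a largest one, and they gave an exact algorithm for it.

We ask what happens with two divisors. Given $p,d_1,d_2$, we look for tropical polynomials $q_1,q_2$ with

$$d_1+q_1=d_2+q_2\le p. \tag{1}$$

For integers, the analogous problem reduces to one division by the least common multiple. Tropical polynomials in several variables need not have a least common multiple, so (1) is a separate problem.

The equality in (1) writes $d_1-d_2$ as a difference of convex functions. The closest earlier work is that of Zalgaller [5]. He defined a minimal such decomposition on a compact convex domain and gave a procedure converging to it. He also gave finite algorithms for piecewise linear functions of one and two variables. Decompositions with few terms are studied in [6], [7], and [7] shows that those compatible with a fixed polyhedral complex form a polyhedron. In (1), no complex is prescribed. NP-hardness results for Minkowski addition appear in [8], and recognizing volume polynomials of families of convex bodies was recently shown to be undecidable [9]. To our knowledge, the decidability of (1) has not been considered.

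*Contribution:* We determine the dimension at which simultaneous division becomes impossible. In two variables we prove existence and give a polynomial-time algorithm, a counterpart of Zalgaller's planar result for an arbitrary dividend. The main result is that both existence and decidability fail in three variables, even for fixed divisors. For polytopes, the transition occurs between $\mathbb R^3$ and $\mathbb R^4$.

The proofs borrow several ideas. Monniaux [10] used a parabola to keep a polyhedron from capturing an infinite computation; see also [11]. Verifying zero tests on a separate branch goes back to [12]. Cycles of segments, each ending inside the next, are familiar from Tartar's work [13]. The planar proof uses Lawson's edge flips [14].

Section II collects background, and Section III defines simultaneous division. Sections IV and V treat two and three variables. Section VI gives consequences for neural networks. Proofs are in the Appendix.

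## II. Preliminaries and Notation

We write $\vee$ for maximum. A *tropical polynomial*, or simply a polynomial, is a function $p(x)=\bigvee_{i=1}^k(a_i^Tx+b_i)$ on $\mathbb R^n$ with real coefficients. Inputs to algorithms are rational.

A polynomial $m$ is a *multiple* of $d$ if $m-d$ is a polynomial. By [4], the quotient $Q(p,d)$ is the largest convex minorant of $p-d$. It is a polynomial or identically $-\infty$, and it is computable.

"Homogeneous" means positively homogeneous of degree one. A homogeneous polynomial is the support function of its Newton polytope. A compact convex set $X$ has $A$ as a *summand* if $X=A\oplus Y$ for a compact convex $Y$, where $\oplus$ is Minkowski addition. Equivalently, the support function of $X$ minus that of $A$ is convex.

We use four standard facts.

- **Locality.** Let $h$ be continuous on a full-dimensional convex set, and locally convex at all interior points outside finitely many subspaces of codimension two. Then $h$ is convex, because generic segments avoid these subspaces.
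- **Homogenization.** If a convex $m:\mathbb R^n\to\mathbb R$ lies below a polynomial, then $\tau m(x/\tau)$ extends to a continuous convex homogeneous function on the half-space $\tau\ge0$ [15, §§8, 10].
- **Hoffman's bound** [16]. For a cone $K=\{z:\ell_j(z)\le0\ \forall j\}$ given by finitely many linear forms, there is $C$ with $\operatorname{dist}(z,K)\le C\,(0\vee\bigvee_j\ell_j(z))$.
- **Minsky's theorem** [17]. A two-counter machine has finitely many states. Each state halts, or increments a counter, or branches on whether a counter is zero and decrements it if not. For a certain fixed machine, halting from counter values $(N,0)$ is undecidable.

## III. Simultaneous Division: Definition and Existence

**Definition 1.** A *common multiple* of $d_1,d_2$ is a polynomial that is a multiple of both. A *convex common multiple* is any function $m:\mathbb R^n\to\mathbb R$ such that $m-d_1$ and $m-d_2$ are convex. Given $p$, let $M$ be the supremum of the convex common multiples $m\le p$.

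If $M$ is a polynomial, then $q_k=M-d_k$ is the largest solution of (1).

**Example 1.** Let $d_1=0\vee x\vee y$ and $d_2=(0\vee x)+(0\vee y)$. Their Newton polygons are a triangle and a square. Two common multiples are $d_1+d_2$ and

$$d_1+\big(x\vee y\vee(x+y)\big)=d_2+(x\vee y)$$

(cf. [6]). A common multiple dividing both would have a Newton polygon with exactly the four edges of the square and one diagonal edge. These edges do not close up, so there is no least common multiple.

A natural approach is to divide alternately by the two divisors:

$$m_0=p,\qquad m_{t+1}=d_k+Q(m_t,d_k),\qquad k=1,2,1,2,\dots \tag{2}$$

**Proposition 1.** *If some convex common multiple lies below $p$, then $M$ is the largest one, and $m_t$ decreases pointwise to $M$.*

*Proof:* See Appendix A.

## IV. An Exact Algorithm in Two Variables

**Proposition 2.** *Suppose that $n\le2$, or that $n=3$ and $p,d_1,d_2$ are homogeneous. Then either no convex common multiple lies below $p$, or $M$ is a polynomial. One can decide which case holds, and compute $M$, in polynomial time.*

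*Proof:* See Appendix B.

For $n=1$ we add a dummy variable. For $n=2$ we homogenize and work on the half-space $W=\{\tau\ge0\}\subset\mathbb R^3$. For $n=3$ we put $W=\mathbb R^3$.

**Algorithm 1** (Exact simultaneous division)

1. Let $\mathcal A$ consist of the coordinate planes and all planes on which two terms of $p$, of $d_1$, or of $d_2$ agree.
2. Let $V$ be the set of rays in $W$ lying on two planes of $\mathcal A$. Subdivide $W$ by $\mathcal A$ and by all planes spanned by two rays of $V$.
3. Represent $m$ by one unknown linear function on each cell. Impose continuity, convexity of $m-d_1$ and $m-d_2$ between adjacent cells, and $m\le p$ on $V$.
4. Subject to these linear constraints, maximize the sum of the values of $m$ at generators of the rays of the subdivision. Return the optimum, or report infeasibility.

In particular, given polytopes $A,B,P\subset\mathbb R^3$, one can decide in polynomial time whether $P$ contains a polytope with summands $A$ and $B$.

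## V. Undecidability in Three Variables

### A. Main Results

**Proposition 3.** *There are rational polynomials $d_1,d_2$ in three variables with the following properties.*

*(a) For some rational $p$, there are common multiples below $p$, but no largest one. For this $p$, the function $M$ is not a polynomial and iteration (2) never stabilizes.*

*(b) Given $p$, it is undecidable whether some common multiple $m\le p$ has $m(0)\ge0$.*

*(c) Given $p$, it is undecidable whether $M(0)>0$.*

**Proposition 4.** *There are rational polytopes $A,B\subset\mathbb R^4$ for which both of the following questions about a rational polytope $P\subset\mathbb R^4$ are undecidable.*

*(a) Does $P$ contain a polytope having both $A$ and $B$ as summands?*

*(b) Does the interior of $P$ contain a compact convex set having both $A$ and $B$ as summands?*

*Proof:* See Appendix F.

**Remark 1.** By Proposition 2, the dimensions in both statements are optimal. The results extend to higher dimensions by adding dummy variables, or by taking the product of $P$ with a cube. With only one summand $A$, question 4(a) asks whether a translate of $A$ fits in $P$, which is a linear program.

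The proof has three stages. We encode a machine by inequalities between functions of one variable. We express these inequalities as convexity on finitely many cones. Finally, we express convexity on those cones as divisibility by two polynomials.

### B. From Counter Machines to Inequalities

Each *state* $s$ of the system below carries an unknown function $u_s$ on $[0,2]$. A *rule* $(s;\rho,s';\sigma,s'')$ has a weight $\lambda$ with $\lambda\rho^2+(1-\lambda)\sigma^2=1$, and an interval $I=[0,2/(\rho\vee\sigma)]$. It requires

$$u_s\big(\lambda\rho y+(1-\lambda)\sigma y'\big)\le\lambda u_{s'}(y)+(1-\lambda)u_{s''}(y') \tag{3}$$

for all $y\in\rho I$ and $y'\in\sigma I$. The argument on the left lies in $I$. An *anchor* $(s,t)$ requires $u_s(t)\le t^2$.

The states have three levels.

*Level 0* is a single state $o$, with anchor $(o,0)$.

*Level 1* consists of testers. A tester $s$ is specified by a set $\Pi\subset\{2,3\}$ and a finite set $Z\subset(0,2]$. It has an anchor $(s,t)$ for each $t\in Z$, and a rule $(s;\pi,s;0,o)$ of weight $\pi^{-2}$ for each $\pi\in\Pi$. It *accepts* $x$ if $x$ times some product of primes from $\Pi$, possibly empty, lies in $Z$.

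*Level 2* consists of the states of Minsky's machine and a loading state $\iota$. Name the counters $2$ and $3$, and encode their values $(a,b)$ by $x=2^{-a}3^{-b}$. Each transition from $s$ to $s'$ gives a rule with its own tester $s''$:

| Transition | $\rho$ | $\sigma$ | $\lambda$ | $\Pi$ | $Z$ |
|---|---|---|---|---|---|
| increment counter $\pi$ | $1/\pi$ | $2$ | $4/5$ or $27/35$ | $\{2,3\}$ | $\{2\}$ |
| decrement counter $\pi$ | $\pi$ | $1/2$ | $1/5$ or $3/35$ | $\{2,3\}$ | $\{1/(2\pi)\}$ |
| counter $\pi$ is zero | $1$ | $1$ | $1/2$ | $\{6/\pi\}$ | $\{1\}$ |
| $\iota$ to $\iota$ | $1/2$ | $2$ | $4/5$ | $\emptyset$ | $\{2^{1-i}:0\le i<N\}$ |
| $\iota$ to the initial state | $1$ | $1$ | $1/2$ | $\emptyset$ | $\{2^{-N}\}$ |

The *run* starts at the pair $(\iota,1)$. From $(s,x)$ it moves to $(s',\rho x)$, using the unique rule whose tester accepts $\sigma x$. Thus it loads $(N,0)$ and then follows the machine.

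We keep only the states reachable from $\iota$ through rules, so every state is the target of a rule. Each state has at most two rules, and $3/35\le\lambda\le4/5$. Only the anchors depend on $N$.

A *solution* is a family of bounded functions satisfying all rules and anchors. A *strict solution* satisfies them all strictly, and consists of polynomials with coefficients in $[-5,5]$.

**Lemma 1.**

*(i) If the run is infinite, every solution has $u_\iota(1)\le1$. Equality forces $u_s(x)=x^2$ for every pair $(s,x)$ on the run.*

*(ii) For every $\gamma<1$ there is a strict solution with $u_\iota(1)>\gamma$. If the run is finite, this also holds for $\gamma=1$.*

*Proof:* See Appendix C.

### C. From Inequalities to Convexity on Cones

Write points of $\mathbb R^4$ as $(z,\tau)$. Put $W_+=\{\tau\ge0\}$ and $\zeta=(0,0,0,1)$.

**Lemma 2.** *There are full-dimensional polyhedral cones $K_0\supset\mathbb R\zeta$ and $K_1,\dots,K_\nu\subset W_+$, affine maps $\phi_s:[0,2]\to\mathbb R^3\times\{1\}$ with $\phi_\iota(1)=\zeta$, a finite set $D\subset\mathbb R^3\times\{0\}$, and a constant $\Lambda$, all rational and independent of $N$, with the following properties.*

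*(i) Let $h$ be continuous and homogeneous on $W_+$, convex on each of $K_1,\dots,K_\nu$, and nonpositive on $D$. Then the functions $h\circ\phi_s$ satisfy all rules.*

*(ii) For every strict solution there are $\Lambda$-Lipschitz homogeneous polynomials $h_0,\dots,h_\nu$ with $h_i=h_j$ on $K_i\cap K_j$. The function $h$ they define on $\bigcup K_i$ satisfies $h\circ\phi_s=u_s$, $h<0$ on $D$, and $h(-\zeta)=-h(\zeta)$.*

*Proof:* See Appendix D.

### D. From Convexity on Cones to Two Divisors

**Lemma 3.** *For these cones and this $\Lambda$, there are rational homogeneous polynomials $d_1,d_2$ on $\mathbb R^4$ with the following properties.*

*(i) Let $W$ be $W_+$ or $\mathbb R^4$. If $h$ is continuous on $W$ and both $h+d_1$ and $h+d_2$ are convex there, then $h$ is convex on each $K_i\subset W$.*

*(ii) Let $h_0,\dots,h_\nu$ be $\Lambda$-Lipschitz homogeneous polynomials with $h_i=h_j$ on $K_i\cap K_j$. Then there is a function $H$, equal to $h_i$ on each $K_i$, such that $H+d_1$ and $H+d_2$ are homogeneous polynomials. Its Lipschitz constant is bounded independently of the $h_i$.*

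*Proof:* See Appendix E.

## VI. Consequences for Neural Networks

**Corollary 1.** *There is a fixed ReLU network $f$ with three inputs for which the following is undecidable: given a polynomial $g$, are there polynomials $q_1,q_2$ with*

$$f=q_2-q_1,\qquad q_1\le g,\qquad q_1(0)\ge0\,?$$

*Moreover, no computable function of $g$ bounds the number of terms needed when the answer is yes.*

*Proof:* See Appendix G.

**Remark 2.** Linear programming on a prescribed complex, as in [7], therefore cannot be made complete for this problem. No algorithm can produce, from $g$, a complex that supports a solution whenever one exists.

## VII. Conclusion

Division by one tropical polynomial is computable in every dimension. Division by two takes polynomial time in two variables and is undecidable in three. Our divisors have many terms, and it would be interesting to know how few suffice. We also do not know whether termination of iteration (2) is decidable.

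## Appendix: Proofs

### A. Proof of Proposition 1

Each $M-d_k$ is a finite-valued supremum of convex functions, so it is convex. If $M\le m_t$, then $M-d_k\le Q(m_t,d_k)$, and hence $M\le m_{t+1}\le m_t$. The limit $m_\infty$ therefore exists, and $M\le m_\infty\le p$. Limits along odd and even $t$ show that $m_\infty-d_1$ and $m_\infty-d_2$ are convex. Thus $m_\infty=M$. ∎

### B. Proof of Proposition 2

Suppose that $M$ is finite. We may regard $M$ as continuous and homogeneous on $W$. For $n=2$ this is homogenization. For $n=3$ it holds because $m(x)\mapsto m(tx)/t$ permutes the convex common multiples below $p$.

The cells of $\mathcal A$ in $W$ are generated by rays of $V$, and $p$ is linear on each. So a convex homogeneous function lies below $p$ if it does so on $V$.

The rays of $V$ cut the planes of $\mathcal A$ into sectors. Across each sector, the normal derivatives of $d_1$ and $d_2$ jump by nonnegative constants. Call the larger constant the *required jump*. Near an interior point of $W$ outside $V$, let $g$ be piecewise linear with exactly the required jumps. Then $m-d_1$ and $m-d_2$ are both locally convex there if and only if $m-g$ is.

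Consider triangulations $\mathcal T$ of $W$ into simplicial cones whose set of rays is exactly $V$. There are finitely many, and triangulating the cells of $\mathcal A$ gives one. Let $T,T'\in\mathcal T$ be adjacent. The interior of $T\cup T'$ is simply connected and misses $V$, so the sectors cut it along disjoint cross-cuts. Adding a linear form across each cut gives a continuous homogeneous $g$ on $T\cup T'$ with exactly the required jumps. On each cone, $g$ is unique up to a linear function.

Let $\psi$ be linear on $T$ and on $T'$, and equal to $\mu=M-g$ on their rays. Set $M_{\mathcal T}=g+\psi$. This does not depend on the choice of $g$, and it defines a continuous piecewise linear function on $W$. Since $\mu$ is convex on each cone, $M\le M_{\mathcal T}$, with equality on $V$.

Choose $\mathcal T$ to minimize the integral of $M_{\mathcal T}$ over the unit sphere in $W$. We claim that $\psi$ is convex across every common face. Write $T=\operatorname{cone}(a,v,w)$ and $T'=\operatorname{cone}(c,v,w)$, scaled so that $a+c=\beta v+\delta w$. Suppose to the contrary that

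$$\Delta=\psi(a)+\psi(c)-\beta\psi(v)-\delta\psi(w)<0.$$

If $\beta,\delta>0$, then $T\cup T'$ is a cone over a convex quadrilateral. Replacing the diagonal $vw$ by $ac$ lowers the interpolant, contradicting minimality.

Otherwise we may assume $\delta\le0$. For small $t>0$,

$$v+ta\in T,\qquad v-ta=(1-t\beta)v+tc-t\delta w\in T'.$$

Translating the segment between these points by a small positive multiple of $w$ puts it in the interior of $T\cup T'$. By continuity, $\mu$ is convex on the original segment. Hence

$$2\mu(v)\le\mu(v+ta)+\mu(v-ta)\le\psi(v+ta)+\psi(v-ta)=2\mu(v)+t\Delta,$$

a contradiction. This proves the claim.

By locality, $M_{\mathcal T}$ is a common multiple. It equals $M$ on $V$, so it lies below $p$. Therefore $M=M_{\mathcal T}$.

In particular, $M$ is linear on the cells used by Algorithm 1. Every feasible point of the linear program is a common multiple below $p$, so $M$ is its unique optimum. If no convex common multiple lies below $p$, the program is infeasible. The dimension is fixed, so the program has polynomial size. ∎

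### C. Proof of Lemma 1

(i) Put $e(s,x)=u_s(x)-x^2$. Taking $y=\rho x$ and $y'=\sigma x$ in (3) gives

$$e(s,x)\le\lambda e(s',\rho x)+(1-\lambda)e(s'',\sigma x),\qquad x\in I.$$

If a tester $s$ accepts $x$, then $e(s,x)\le0$, by induction on the number of prime factors needed to reach $Z$. Consecutive pairs $c_t$ of the run therefore satisfy $e(c_t)\le\lambda_te(c_{t+1})$, where $0<\lambda_t\le4/5$. Since $e$ is bounded, iteration gives $e(c_t)\le0$ for all $t$. If $e(c_0)=0$, the same inequalities give $e(c_t)=0$ for all $t$.

(ii) Consider pairs $(s,a)$ with $a\in[0,2]$. A rule at $s$ *applies* if $a\in I$, and its *successors* are then $(s',\rho a)$ and $(s'',\sigma a)$. Define heights inductively. For $k\ge0$, a pair has height at most $k$ if it is not an anchor and every applicable rule has a successor of height less than $k$.

If a tester $s$ does not accept $a>0$, then $(s,a)$ has finite height. Indeed, each applicable rule has a non-accepted successor with at least twice the argument. A halting pair has height zero. If the run is finite, backward induction shows that all its pairs have finite height, since each applicable rule either continues the run or has a tester that does not accept.

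In that case there is a finite set $E\ni(\iota,1)$ of non-anchor pairs such that every rule applicable to a member has a successor in $E$ of smaller height. If the run is infinite, take $E=\emptyset$.

Choose $0<\varepsilon<1$ so that, for each $(s,a)\in E$, the number $2\varepsilon$ is below the squared distance from $a$ to every anchor at $s$ and to every rule interval at $s$ that misses $a$. Put $\varepsilon_c=25^{-\operatorname{height}(c)}\varepsilon$ for $c\in E$. Choose $\eta>0$ with $22\eta<\varepsilon$ and $22\eta<\varepsilon_c$ for all $c\in E$.

Let $T_a(x)=2ax-a^2=x^2-(x-a)^2$. Let $b$ be a maximum of finitely many $T_a$, with $a\in[0,2]$, such that $b\ge x^2-\eta$ on $[0,2]$. Define

$$b_s=b-(1+10\operatorname{level}(s))\eta,\qquad u_s=b_s\vee\bigvee_{c=(s,a)\in E}(T_a+\varepsilon_c).$$

Then $u_s\ge b_s\ge x^2-22\eta$. The coefficients lie in $[-5,5]$, and the anchors hold strictly.

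Fix a rule and put $x=\lambda\rho y+(1-\lambda)\sigma y'$. We check that each part of $u_s(x)$ is strictly below the right side of (3).

- *The part $b_s$.* Cauchy–Schwarz gives $x^2\le\lambda y^2+(1-\lambda)y'^2$. The state $s'$ has the same level as $s$, and $s''$ is one level lower. So the right side exceeds $b_s(x)$ by at least $10(1-\lambda)\eta-\eta\ge\eta$.
- *A term with $a\notin I$.* Here $T_a(x)+\varepsilon_c\le x^2-\varepsilon<b_s(x)$.
- *A term with $a\in I$.* Here $T_a(x)=\lambda T_{\rho a}(y)+(1-\lambda)T_{\sigma a}(y')$. One successor function exceeds its tangent by at least $25\varepsilon_c$ and has weight at least $3/35$. The other is at most $22\eta$ below its tangent. So the right side is at least $T_a(x)+2\varepsilon_c-22\eta>T_a(x)+\varepsilon_c$.

Thus the solution is strict. Finally, $u_\iota(1)\ge1-22\eta$, where $\eta$ is arbitrarily small, and $u_\iota(1)>1$ when $(\iota,1)\in E$. ∎

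### D. Proof of Lemma 2

We construct polyhedra in $\mathbb R^3$ and then take cones over them. All choices are rational.

**Step 1: The skeleton.** Put $e=(1,0,0)$. Choose a point $z_s$ for each state and a vector $v_r$ for each rule $r=(s;\rho,s';\sigma,s'')$. Give the rule the segment with endpoints $z_s+(1-\lambda)v_r$ and $z_s-\lambda v_r$. Join these endpoints to $z_{s'}$ and $z_{s''}$, respectively, by polygonal paths with six edges each. Add a spare half-line $z_\iota+\mathbb R_+v_0$.

Call the segments, edges and half-line *pieces*. Call the state points, segment endpoints and inner path vertices *junctions*.

In the plane $\mathbb R^3/\mathbb Re$, take every rule segment nearly horizontal. Let the spare half-line and the last edge of every path extend nearly vertically upward from their state points. These conditions are open. The points $z_s$, the vectors $v_r,v_0$ and the inner vertices are free parameters, so a generic choice also ensures the following.

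- Pieces with no common junction lie on skew lines.
- Two pieces with a common junction have independent directions modulo $e$.
- The first three edges of each path form a basis of $\mathbb R^3$, as do the last three.

**Step 2: Windows and sheets.** We assign a vector $e_j$ to each junction $j$. At state points take $e$. At the two endpoints of a rule segment take $\rho e$ and $\sigma e$, replacing the latter by $e$ if $\sigma=0$.

Along a path with edge vectors $v_1,\dots,v_6$ and junctions $0,\dots,6$, put $e_i=e_{i-1}+\beta_iv_i$. The condition $e_6=e$ defines a nonempty affine space of vectors $\beta$. On this space, none of the five determinants $\det(e_i,v_i,v_{i+1})$ vanishes identically. For $i\le3$ we can take $\beta_1=\beta_2=\beta_3=0$, and for $i\ge3$ we can take $\beta_4=\beta_5=\beta_6=0$. Either choice makes $e_i$ a nonzero multiple of $e$.

Choose $\beta$ with all five determinants nonzero. Now any two pieces at a junction $j$ have independent directions modulo $e_j$.

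The *window* at $j$ is $\phi_j(x)=z_j+\omega xe_j$, for $x\in[0,2]$. Here $\omega>0$ is small, and in particular $4\omega|\beta_i|\le1$. We attach a planar *sheet* to each segment and edge.

- A rule segment with endpoints $k,k'$ gets the convex hull of $\phi_k(\rho I)$ and $\phi_{k'}(\sigma I)$. It *ends* at $k,k'$ and *passes through* $z_s$, with

$$\lambda\phi_k(y)+(1-\lambda)\phi_{k'}(y')=\phi_s\big(\lambda\rho y+(1-\lambda)\sigma y'\big). \tag{4}$$

- An edge $v$ from $j$ to $k$, with coefficient $\beta$, gets the strip $\{\phi_k(x)-tv:x\in[0,2],\ t\ge0\}$. It ends at $k$ and passes through $j$, with

$$\phi_j(x)=\phi_k(x)-(1+\omega\beta x)v,\qquad \tfrac12\le1+\omega\beta x\le2. \tag{5}$$

Translate the spare half-line so that it starts at $\phi_\iota(1)$.

**Step 3: Thickening.** Project along $e_j$, sending $z_j$ to the origin of a plane. The sheets ending at $j$, and the spare half-line if present, project into distinct rays. A sheet $F$ passing through $j$ projects into a line, and all these rays lie strictly on one side of it. At state points this follows from Step 1. Elsewhere there is only one ray. Choose a vector $w$ pointing to the other side.

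For each end $k$ of $F$, let $t_k$ be the affine function that vanishes on window $k$, is constant along $w$, and equals $1$ at $z_j$. For small $\kappa>0$, define the *room*

$$K_F=\{y+\xi w:\ y\in F,\ 0\le\xi\le\kappa,\ \xi\le\kappa t_k(y)\text{ for each end }k\}.$$

It is a full-dimensional polyhedron with the same recession cone as $F$.

Each room lies within $O(\omega+\kappa)$ of the line of its piece. So rooms with no common junction are disjoint.

At a common junction, use the projection above. A room ending there maps into a thin sector around its ray. A room passing through maps into a closed half-plane meeting these sectors only at the origin. In both cases, only points of the sheet on the window map to the origin.

Hence two rooms meet only on a common window, with one exception: the rooms of two rules at the same state. These are compact, and their sheets meet only on the state window. For small $\kappa$, their overlap therefore avoids the ends of both sheets.

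By the same argument, the spare half-line meets the rooms only at $\phi_\iota(1)$. No two pieces are parallel, so no two of these sets share a recession direction.

Translate $\phi_\iota(1)$ to the origin. Then $v_0$ lies outside the closed cone generated by each room. Choose a full-dimensional polyhedral cone $C\ni v_0$ meeting each of those cones only at $0$.

**Step 4: The cones and part (i).** Let $K_1,\dots,K_\nu$ be the closed cones over the sets $K_F\times\{1\}$, and put $K_0=C\times\mathbb R$. Two of $K_1,\dots,K_\nu$ meet in $\tau=0$ only at the origin. Each meets $K_0$ within $\mathbb R_+\zeta$.

Identify $\phi_j$ with $(\phi_j,1)$. Let $D$ consist of the vectors $(-v,0)$, for all path edges $v$.

Let $h$ be as in (i). It is sublinear on the cone of each strip, so (5) gives $h(\phi_j(x))\le h(\phi_k(x))$. Apply convexity to (4), and then apply this inequality along both paths of the rule. The result is (3).

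**Step 5: Part (ii).** Take a strict solution. On a path leading to state $s$, give junction $i$ the function $u_s-(6-i)\theta$. By strictness and compactness, we can choose $0<\theta\le1$ so that each inequality (3) still holds with the endpoint functions $u_k,u_{k'}$ on its right side. For each room we construct a polynomial that takes these prescribed values where the room meets its windows.

For a strip from $j$ to $k$, write points as $\phi_j(x)+tv+\xi w$ and take

$$\big(u_j(x)+\tfrac\theta2t\big)\vee\big(u_k(x)-2t_k\big).$$

By (5) and $u_k=u_j+\theta$, this equals $u_j$ on window $j$ and $u_k$ on window $k$. Every term has negative slope in the direction $-v$.

For a rule $r$ at $s$ and an affine term $\alpha$ of $u_s$, put

$$b_{\alpha,r}=\frac1{1-\lambda}\min_{y\in\rho I}\big(u_k(y)-\alpha(\rho y)\big).$$

Then $\alpha(\rho y)+(1-\lambda)b_{\alpha,r}\le u_k(y)$ on $\rho I$. Applying (3) at a minimizing $y$ gives $\alpha(\sigma y')-\lambda b_{\alpha,r}\le u_{k'}(y')$ on $\sigma I$.

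There are at most two rules at $s$, and their vectors are independent modulo $e$. We may therefore define

$$U_s\Big(\phi_s(x)+\sum_r\xi_rv_r\Big)=\bigvee_\alpha\Big(\alpha(x)+\sum_rb_{\alpha,r}\xi_r\Big)$$

for real $x,\xi_r$, taking $U_s$ constant in a complementary direction if needed. It equals $u_s$ on the state window and is at most the prescribed values on the ends of each rule sheet.

For an end $k$, extend $u_k$ to a polynomial $\tilde u_k$ on $\mathbb R^3$ by a fixed affine projection onto the line of its window. On the room of the rule take

$$U_s\vee(\tilde u_k-L_0t_k)\vee(\tilde u_{k'}-L_0t_{k'}).$$

The functions $U_s,\tilde u_k,\tilde u_{k'}$ are bounded on this compact room, uniformly over strict solutions. Also, $t_k$ is bounded away from zero on the state window, on the other end, and on the overlap with the other rule room. The same holds for $t_{k'}$. Hence one large constant $L_0$ makes each end term inactive on those sets. The window values are then correct, and both rule rooms carry $U_s$ on their overlap.

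All coefficients are bounded independently of $N$ and of the strict solution. Homogenize these polynomials, and put $h_0(z,\tau)=u_\iota(1)\tau$. By Step 4 they agree on all intersections, and (ii) follows. ∎

### E. Proof of Lemma 3

**Gluing.** Let $\delta_i$ be the maximum of $0$ and the linear forms defining $K_i$, so that $K_i=\{\delta_i=0\}$. Hoffman's bound gives $C$ with $\operatorname{dist}(z,K_i\cap K_j)\le C\delta_i(z)$ for all $z\in K_j$. Fix a rational $L\ge2\Lambda C$ and put $c=L\sum_i\delta_i$.

Given $h_i$ as in (ii), we have $h_i-h_j\le L\delta_i$ on $K_j$. Thus

$$H=\bigvee_i(h_i-L\delta_i)$$

equals $h_j$ on $K_j$ and has a uniformly bounded Lipschitz constant. Moreover, $H+c=\bigvee_i\big(h_i+L\sum_{j\ne i}\delta_j\big)$ is convex.

**The divisors.** Let $\mathcal A$ be a rational arrangement of linear hyperplanes containing the coordinate hyperplanes and the facet hyperplanes of the $K_i$, with $c$ linear on every cell. Call its three-dimensional cells *walls*. A wall is *free* if its relative interior lies in the interior of no $K_i$.

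Write each free wall irredundantly as $S=\{\ell_S=0,\ \ell_{S,j}\le0\ \forall j\}$. Scale $\ell_S$ so that $(0\vee\ell_S)-c$ is locally convex along the relative interior of $S$. Define

$$d_k=\sum_{S\text{ free}}\Big(0\vee\ell_S\vee\bigvee_j(\ell_{S,j}+\theta^k_{S,j}\ell_S)\Big),\qquad k=1,2.$$

Call a hyperplane *auxiliary for $d_k$* if two terms of one summand, other than the pair $0,\ell_S$, agree on it. Its equation has the form $g+\theta\ell_S=0$. Here $g$ is not a multiple of $\ell_S$, and $\theta$ is a nonconstant affine function of the parameters. So we can choose rational parameters such that no auxiliary hyperplane belongs to $\mathcal A$, and none is auxiliary for both divisors.

Call a point *regular* if it lies on at most one hyperplane among $\mathcal A$ and the auxiliary ones. At a point of $\{\ell_S=0\}\setminus S$, some $\ell_{S,j}$ is positive, so the terms $0,\ell_S$ are inactive. Consequently:

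1. Near a regular point of a free wall $S$, each $d_k$ equals $0\vee\ell_S$ plus a linear function.
2. Near any other regular point, at least one of $d_1,d_2$ is linear.

For (i), statement 2 shows that $h$ is locally convex at every regular interior point of $K_i$. Locality finishes the proof.

For (ii), consider a regular point. If it lies on a free wall, statement 1 writes $H+d_k$ locally as $(H+c)+((0\vee\ell_S)-c)$ plus a linear function, which is convex. If it is interior to some $K_i$, then $H=h_i$ nearby. Otherwise it lies on no hyperplane of $\mathcal A$, so $c$ is locally linear and $H$ is locally convex. In all cases $H+d_k$ is locally convex. By locality it is convex, and hence a homogeneous polynomial. ∎

### F. Proof of Propositions 3 and 4

Take $d_1,d_2$ from Lemma 3, let $A,B$ be their Newton polytopes, and put $d=d_1+d_2$. Choose an integer $R$ exceeding the uniform bound on the Lipschitz constant of $H+d$. These objects do not depend on $N$.

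Let $P_N$ consist of the points $a\in[-R,R]^4$ with

$$a^T\phi_s(t)\le d(\phi_s(t))+t^2\ \text{ for every anchor }(s,t),\qquad a^Tv\le d(v)\ \text{ for every }v\in D.$$

Let $\hat p_N$ be its support function. The inputs for Propositions 3 and 4 are

$$p_N(z)=\hat p_N(z,1)-d(\zeta)-1,\qquad P_N'=\{a\in P_N:-a^T\zeta\le d(-\zeta)-1\}.$$

Both are computable from $N$. The divisors in Proposition 3 are $d_k(z,1)$.

**From solutions to common multiples.** Apply Lemmas 2(ii) and 3(ii) to a strict solution. Then $\hat m=H+d$ is a common multiple, since $\hat m-d_1=H+d_2$ and $\hat m-d_2=H+d_1$. Its Newton polytope $X$ satisfies all the inequalities of $P_N$ strictly. In particular, $P_N$ is nonempty by Lemma 1(ii).

The polynomial $m(z)=\hat m(z,1)-d(\zeta)-1$ is a common multiple below $p_N$, and

$$m(0)=u_\iota(1)-1. \tag{6}$$

If $u_\iota(1)>1$, then $H(-\zeta)<-1$, so $X$ lies in the interior of $P_N'$.

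**From common multiples to solutions.** Let $m\le p_N$ be a convex common multiple. Homogenize $m+d(\zeta)+1$ to obtain $\hat m\le\hat p_N$ on $W_+$, and put $h=\hat m-d$. Lemma 3(i) makes $h$ convex on $K_1,\dots,K_\nu$. The inequalities of $P_N$ give $h\le0$ on $D$ and the anchor conditions. By Lemma 2(i), the functions $u_s=h\circ\phi_s$ form a solution, and (6) holds.

Similarly, let $X\subset P_N'$ be a compact convex set with summands $A$ and $B$. Its support function $\hat m$ gives a solution in the same way. Now $h$ is also convex on $K_0$, so

$$u_\iota(1)=h(\zeta)\ge-h(-\zeta)\ge1.$$

The last inequality is strict if $X$ lies in the interior of $P_N'$.

If $m$ is a polynomial, or $X$ is a polytope, then each $u_s$ has finitely many linear pieces.

**Undecidability.** If the run is finite, Lemma 1(ii) shows that questions 3(b), 3(c), 4(a) and 4(b) all have the answer yes.

Suppose instead that the run visits infinitely many distinct pairs. Lemma 1(i) excludes $u_\iota(1)>1$. It also excludes $u_\iota(1)=1$ for piecewise linear solutions, because some $u_s$ would agree with $x^2$ at infinitely many points. So all four answers are no.

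An algorithm for any one of the questions would now decide halting. If it answers no, the machine does not halt. If it answers yes, the run visits finitely many pairs, and we simulate it until it halts or repeats. This contradicts Minsky's theorem.

**Nonexistence.** Some run visits infinitely many pairs, since otherwise simulation alone would decide halting. For that $N$, every common multiple $m\le p_N$ has $m(0)<0$. By Lemma 1(ii) and (6), these values have supremum $0$. Hence there is no largest common multiple below $p_N$. The rest of 3(a) follows from Proposition 1. ∎

### G. Proof of Corollary 1

Take $f=d_1-d_2$ with the divisors of Proposition 3. Every difference of polynomials is computed by a ReLU network. Put $g=Q(p_N,d_1)+d_1(0)$, which is computable by [4].

The substitution $q_k=m-d_k+d_1(0)$ matches common multiples $m$ with representations $f=q_2-q_1$. It gives $q_1(0)=m(0)$. By maximality of the quotient, $q_1\le g$ is equivalent to $m\le p_N$. Undecidability follows from Appendix F.

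For a given number of terms, the existence of $q_1,q_2$ is a first-order sentence over the real field, which is decidable [18]. A computable bound on the number of terms would therefore decide the problem. ∎
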